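# The exact cost of generic ultrametric matrix-vector multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ultrametric $n\times n$ matrix with positive entries is a weighted sum of $m\le 2n-1$ all ones blocks that are arranged in a tree. With the weights stored in advance, the algorithm of Hofmann and Oertel multiplies it by a vector in $n+2m-2$ arithmetic operations. We prove that, for every tree and algebraically independent weights, no straight-line program saves a single operation, even if it is nonlinear and may preprocess the matrix for free. For these matrices, we also determine all attainable combinations of additions and multiplications. If $m=2n-1$, the minima are $5n-4$ operations, $3n-4$ additions, and $2n-1$ multiplications. In this case, for every $\delta>0$, almost all integer weights bounded by a suitable polynomial in $n$ still require $(5-\delta)n$ operations.

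## 1 Introduction

Ultrametric matrices describe hierarchical similarity. Their role in potential theory and for Markov chains is the subject of the monograph by Dellacherie, Martínez, and San Martín [3]. Nabben and Varga [9] decompose them into nested all ones blocks. Hofmann and Oertel [6] compute this decomposition in quadratic time and then multiply the matrix by any vector with $\mathcal O(n)$ operations. The order of growth is clearly optimal. The constant, which an iterative method pays in every step, is another matter, and we are not aware of earlier work that determines it.

There is reason to suspect that preprocessing could help. Winograd [12, 13] uses the identity
$$ax_1+bx_2=(a+x_2)(b+x_1)-ab-x_1x_2$$
to multiply a preprocessed general matrix by a vector with about half as many multiplications as the matrix has entries. Accordingly, the transcendence degree method of Motzkin [8] and Belaga [1], presented by Bürgisser, Clausen, and Shokrollahi [2, Chapter 5], guarantees only about $m/2$ multiplications for a matrix with $m$ independent parameters. For additions it guarantees $m-n$. The latter bound is sharp for general matrices, and Kaminski, Shparlinski, and Waldschmidt [7] transfer it to integer matrices. For ultrametric matrices, however, it is at most $n-1$, the cost of a single entry of the product. Ye and Lim [14] determine the bilinear complexity of many structured matrix-vector products, but that model neither counts additions nor admits Winograd's identity.

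In this article, we determine the exact cost for *generic* ultrametric matrices with positive entries, that is, for those whose $m$ block weights are algebraically independent. The algorithm of Hofmann and Oertel, run on the pruned tree with stored weights, turns out to minimize both the number of multiplications and the total number of operations. Its number of additions can be lowered only if the root splits into two blocks. Then exactly one addition can be saved, and this necessarily costs a multiplication. Even when several vectors are processed together, no multiplication can be saved. All lower bounds hold for exact computation by arbitrary straight-line programs, with divisions and free preprocessing.

**Outline.** Section 2 introduces the model, states the main result, and proves the upper bounds. Section 3 bounds additions and multiplications separately. Section 4 shows that the two minima cannot be attained together when the root splits. Section 5 turns to matrices with integer entries.

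Throughout, $n\ge2$ and $[n]=\{1,\dots,n\}$. The indicator vector of a set $C\subseteq[n]$ is $\mathbb 1_C$, and $A_{IJ}$ is the submatrix of $A$ with rows $I$ and columns $J$. All fields have characteristic zero. Algebraic independence and transcendence degrees refer to $\mathbb Q$ unless another field is named.

## 2 Basic properties of hierarchies and programs

**Definition 2.1.** A *hierarchy* $\mathcal H$ on $[n]$ is a family of nonempty subsets of $[n]$, called *clusters*, such that $[n]\in\mathcal H$ and any two clusters are nested or disjoint. For *weights* $w=(w_C)_{C\in\mathcal H}$, we set
$$A(w)=\sum_{C\in\mathcal H}w_C\,\mathbb 1_C\mathbb 1_C^\top .$$
The matrix $A(w)$ is *generic* if its weights are algebraically independent complex numbers. The hierarchy *splits* if $[n]$ is the disjoint union of two clusters. We set $\varepsilon=1$ in this case and $\varepsilon=0$ otherwise.

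Inclusion makes $\mathcal H$ a tree with root $[n]$, so we may speak of parents and children. We write $m=|\mathcal H|$. Always $m\le2n-1$, and if equality holds, the tree is binary and $\mathcal H$ splits. Let $i\vee j$ be the smallest cluster that contains $i$ and $j$. The entries of $A(w)$ are
$$a_{ij}=f(i\vee j),\qquad\text{where } f(C)=\sum_{D\in\mathcal H:\,D\supseteq C}w_D .$$
Every cluster $C$ has the form $i\vee j$. Indeed, take $i\in C$. If $i$ lies in a child of $C$, choose $j\in C$ outside that child, and otherwise choose $j=i$. So the entries of $A(w)$ generate the field $\mathbb Q(w)$.

The ultrametric matrices with positive entries are exactly the matrices $A(w)$ with positive weights. To obtain this representation, take the tree of [6, Theorem 2.4], subtract from each value its parent's value, and discard the vertices with difference zero. For each hierarchy, all positive weight vectors outside a set of measure zero are generic.

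**Definition 2.2.** A *program* is a finite sequence of steps $g=p\circ q$ with $\circ\in\{+,-,\cdot,/\}$. Each operand is an input $x_j$, a complex constant, or the result of an earlier step. Results are rational functions in $\mathbb C(x)$, and division by the zero function is excluded. The program *computes* $Ax$ if all entries of $Ax$ are among its results. Subtractions count as additions, and divisions count as multiplications.

The program and its constants may depend on $A$ in any way, which models free preprocessing. We call a program *reduced* if no step has a constant result. Replacing such steps by constants makes any program reduced at no cost. Our main result is the following.

**Theorem 2.3.** *Let $\mathcal H$ be a hierarchy on $[n]$ with $m$ clusters and let $A=A(w)$ be generic. There is a program that computes $Ax$ with at most $\alpha$ additions and at most $\mu$ multiplications if and only if the integers $\alpha$ and $\mu$ satisfy*

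1. $\alpha\ge n+m-2-\varepsilon$,
2. $\mu\ge m$,
3. $\alpha+\mu\ge n+2m-2$.

The three conditions are necessary by Theorems 3.1, 3.4, and 4.4 below. For their sufficiency, we restate [6, Algorithm 2] in our notation. The original forms the weights anew in each call, whereas we store them.

> **Algorithm 1** Ultrametric multiplication with stored weights
>
> **Input:** hierarchy $\mathcal H$, weights $w$, vector $x$
> **Output:** product $y=A(w)x$
>
> 1. For each cluster $C$, from small to large, let $s(C)$ be the sum of the values $s(B)$ of its children $B$ and of those $x_i$ with $i\in C$ in no child.
> 2. For each cluster $C$, let $t(C)\gets w_C\,s(C)$.
> 3. Let $p([n])\gets t([n])$. For each other cluster $C$ with parent $D$, from large to small, let $p(C)\gets p(D)+t(C)$.
> 4. For each $i$, let $y_i\gets p(i\vee i)$.

**Lemma 2.4.** *For arbitrary weights, $A(w)x$ can be computed with $n+m-2$ additions and $m$ multiplications. If $\mathcal H$ splits, it can also be computed with $n+m-3$ additions and $m+1$ multiplications.*

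*Proof.* Algorithm 1 returns $y_i=\sum_{C\ni i}w_C\mathbb 1_C^\top x$, as required. Line 1 takes $n-1$ additions, since each of them merges two partial sums. Line 2 takes $m$ multiplications, and Line 3 takes $m-1$ additions.

If $[n]$ is the disjoint union of clusters $C_1$ and $C_2$, these are the children of the root. We omit $s([n])$, $t([n])$, $t(C_1)$, and $t(C_2)$ and compute
$$p(C_1)=f(C_1)s(C_1)+f([n])s(C_2),\qquad p(C_2)=f([n])s(C_1)+f(C_2)s(C_2).$$
This replaces three additions and three multiplications by two additions and four multiplications. ∎

For example, the hierarchy in [6, Figure 1] consists of $[4]$, $\{1,3\}$, $\{2,4\}$, and the four singletons. For generic weights, its optimal pairs $(\alpha,\mu)$ are $(9,7)$ and $(8,8)$.

Scaling the rows and columns of a matrix costs no additions. So we examine the quantities that such scalings preserve. For a matrix $A$ without zero entries, let $R(A)$ be the field generated over $\mathbb Q$ by the *cross ratios*
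$$\frac{a_{ij}\,a_{lk}}{a_{ik}\,a_{lj}},\qquad i,j,k,l\in[n],$$
and let $\tau(A)$ be its transcendence degree. The next lemma is a multiplicative version of the familiar recovery of edge lengths from a tree metric.

**Lemma 2.5.** *Let $A=A(w)$ have weights in some field and no zero entries. Then $\mathbb Q(w)$ is generated over $R(A)$ by $1+\varepsilon$ elements. In particular, $\tau(A)\ge m-1-\varepsilon$ if $A$ is generic.*

*Proof.* Let $C=i\vee j$ be a cluster with parent $D$ and let $k\in D\setminus C$. Then $a_{ij}/a_{ik}=f(C)/f(D)$. This quotient is a cross ratio as soon as there is an index $l$ with $a_{lk}=a_{lj}$.

If $D\ne[n]$, any $l\notin D$ will do. Now let $D=[n]$ and $\varepsilon=0$. If $k$ lies in no child of the root, take $l=k$. If $k$ lies in a child $C'$, take $l\notin C\cup C'$, which is possible since $\mathcal H$ does not split. In both cases, $a_{lk}=f([n])=a_{lj}$. So for $\varepsilon=0$, adjoining $f([n])$ to $R(A)$ yields all values of $f$, and thus all weights.

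If $[n]$ splits into $C_1=i\vee j$ and $C_2=k\vee l$, then $f(C_1)f(C_2)/f([n])^2$ is a cross ratio. So it suffices to adjoin $f([n])$ and $f(C_1)$. ∎

## 3 Counting additions and multiplications

For additions, we apply Belaga's normalization [1] after scaling the columns by indeterminates.

**Theorem 3.1.** *If $A\in\mathbb C^{n\times n}$ has no zero entries, then every program that computes $Ax$ has at least $n-1+\tau(A)$ additions. For a generic matrix $A(w)$, this is at least $n+m-2-\varepsilon$.*

*Proof.* Consider a program with $\alpha$ additions. We substitute $z_jx_j$ for each input $x_j$, where $z_1,\dots,z_n$ are new indeterminates. We claim that there are $\gamma_1,\dots,\gamma_\alpha\in\mathbb C(z)$ such that every operand and every result has the form $ch$ with $c\in\mathbb C(z)$ and $h\in\mathbb Q(\gamma)(x)$. Inputs and constants have this form, and products and quotients preserve it. For an addition with $c\neq0$, we write
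$$ch\pm\tilde c\tilde h=c\,\big(h\pm(\tilde c/c)\tilde h\big)$$
and take $\tilde c/c$ as the next element of $\gamma$. If $c=0$, no new element is needed. This proves the claim.

In particular, each linear form $\sum_ja_{ij}z_jx_j$ is proportional to one with coefficients in $\mathbb Q(\gamma)$. So $\mathbb Q(\gamma)$ contains all quotients $a_{ij}z_j/(a_{ik}z_k)$. Every cross ratio is a product of two of them, which gives $R(A)\subseteq\mathbb Q(\gamma)$. Moreover, the $n-1$ quotients $a_{1j}z_j/(a_{11}z_1)$ with $j\ge2$ are algebraically independent over $\mathbb C\supseteq R(A)$. Hence $\alpha\ge\tau(A)+n-1$. The second statement follows from Lemma 2.5. ∎

For multiplications, counting parameters loses a factor of two, because one product can absorb two constants. Instead, we eliminate products by substitution, in the manner of Pan [10]. We substitute for inputs and for outputs, in an order that the tree dictates, but never for weights.

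We treat $r\ge1$ vectors at once, so for the rest of this section $x$ is an $n\times r$ matrix of inputs. For a field $F$ and $\xi\in F^{n\times r}$, let $\xi(C)=\mathbb 1_C^\top\xi\in F^r$. With the standard bilinear form $\langle\cdot,\cdot\rangle$, we define
$$\Phi(\omega,\xi,\eta)=\langle\eta,A(\omega)\xi\rangle=\sum_{C\in\mathcal H}\omega_C\,\langle\xi(C),\eta(C)\rangle$$
for $\omega\in F^{\mathcal H}$ and $\xi,\eta\in F^{n\times r}$. For linear forms $P$ and $Q$ in $(\omega,\xi)$, we define the *bracket*
$$[P,Q](\omega,\xi)=P(\omega,\xi)\,Q(\omega,\xi)-P(\omega,0)\,Q(\omega,0).$$
Given subspaces $X,Y\subseteq F^{n\times r}$, let $\Lambda(X,Y)$ be the least number of terms in an identity
$$\Phi(\omega,\xi,\eta)=\sum_k U_k(\eta)\,[P_k,Q_k](\omega,\xi)\qquad\text{on }F^{\mathcal H}\times X\times Y\tag{3.1}$$
with linear forms $U_k$, $P_k$, and $Q_k$. Every program yields such an identity. The argument adapts Strassen's truncation to second order [11], using derivations to cope with the preprocessing.

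**Lemma 3.2.** *If $A(w)$ is generic and a program computes $A(w)x$ with $\mu$ multiplications, then $\Lambda(F^{n\times r},F^{n\times r})\le\mu$ for some field $F$.*

*Proof.* Let $K$ be the field generated by the weights and the program's constants, and let $F=K(x)$. The weights belong to a transcendence basis of $K$. So the partial derivatives $\partial/\partial w_C$ extend to derivations $\partial_C$ of $K$, and further to derivations of $F$ that vanish on the inputs. Let $\delta_j=\partial/\partial x_j$, where $j$ ranges over the $nr$ input positions. To each $g\in F$ we assign two forms with coefficients in $F$, namely
$$g'=\sum_C\omega_C\,\partial_Cg+\sum_j\xi_j\,\delta_jg,\qquad g''=\sum_{C,j}\omega_C\xi_j\,\partial_C\delta_jg+\frac12\sum_{j,l}\xi_j\xi_l\,\delta_j\delta_lg .$$
The form $g''$ vanishes for inputs and constants, and it is additive in $g$. The product rule gives
$$(pq)''=p\,q''+q\,p''+[p',q'].$$
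For a quotient $g=p/q$, we apply this to $p=gq$ and obtain
$$g''=\big(p''-g\,q''-[g',q']\big)/q .$$
By induction, the forms $g''$ of all results lie in the $F$-span of $\mu$ brackets, one for each multiplication. If $g$ is an entry of $A(w)x$, then $g''$ is the corresponding entry of $A(\omega)\xi$. Pairing these entries with $\eta$ yields (3.1). ∎

We say that $\xi$ and $\eta$ *interact* if $\langle\xi(C),\eta(C)\rangle\ne0$ for some cluster $C$, that is, if $\Phi(\cdot,\xi,\eta)\neq0$.

**Lemma 3.3.** *Let $X,Y\subseteq F^{n\times r}$ be subspaces.*

1. *If each nonzero element of a subspace $X_0\subseteq X$ interacts with some element of $Y$, then $X=X_0\oplus X^*$ for a subspace $X^*$ with $\Lambda(X^*,Y)\le\Lambda(X,Y)-\dim X_0$.*
2. *If each nonzero element of a subspace $Y_0\subseteq Y$ interacts with some element of $X$, then $Y=Y_0\oplus Y^*$ for a subspace $Y^*$ with $\Lambda(X,Y^*)\le\Lambda(X,Y)-\dim Y_0$.*

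*Proof.* Take a shortest identity (3.1) and a nonzero $\xi_0\in X_0$. If all $P_k$ and $Q_k$ vanished at $(0,\xi_0)$, all brackets would vanish at $(\omega,\xi_0)$ for every $\omega$, and $\xi_0$ would interact with no element of $Y$. So we may assume that $P_1(0,\xi_0)\ne0$. We set
$$X_1=\{\xi\in X:P_1(0,\xi)=0\},\qquad\sigma(\omega)=-\frac{P_1(\omega,0)}{P_1(0,\xi_0)}\,\xi_0 .$$
Let $\tilde P_k(\omega,\xi)=P_k(\omega,\xi+\sigma(\omega))$ and define $\tilde Q_k$ likewise. As $\Phi$ is linear in $\xi$,
$$\Phi(\omega,\xi,\eta)=\Phi(\omega,\xi+\sigma(\omega),\eta)-\Phi(\omega,\sigma(\omega),\eta)=\sum_kU_k(\eta)\,[\tilde P_k,\tilde Q_k](\omega,\xi).$$
The form $\tilde P_1$ vanishes on $F^{\mathcal H}\times X_1$. Therefore $\Lambda(X_1,Y)\le\Lambda(X,Y)-1$, and $X=F\xi_0\oplus X_1$. Statement 1 follows by induction, applied to $X_0\cap X_1\subseteq X_1$.

Similarly, a nonzero $\eta_0\in Y_0$ satisfies $U_k(\eta_0)\ne0$ for some $k$. Restricting $Y$ to the kernel of $U_k$ removes a term, and the same induction proves Statement 2. ∎

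**Theorem 3.4.** *Multiplying a generic matrix $A(w)$ by $r$ vectors of independent inputs requires exactly $rm$ multiplications.*

*Proof.* The upper bound is given by Lemma 2.4. By Lemma 3.2, it remains to show that $\Lambda(F^{n\times r},F^{n\times r})\ge rm$.

Call a subspace $X$ *free* on a partition $\mathcal P$ of $[n]$ if the map $\xi\mapsto(\xi(B))_{B\in\mathcal P}$ from $X$ to $(F^r)^{\mathcal P}$ is onto. In that case, a linear right inverse lifts every subspace of $(F^r)^{\mathcal P}$ isomorphically into $X$. We maintain a partition $\mathcal P$ and subspaces $X$ and $Y$ that are both free on it. Initially, $\mathcal P$ consists of the singletons and $X=Y=F^{n\times r}$.

We process the clusters $D$ with $|D|\ge2$ in order of size. When its turn comes, $D$ is the union of $d\ge2$ blocks $B_1,\dots,B_d$ of $\mathcal P$. These are its children, say $B_1,\dots,B_c$, and the singletons in $D$ that lie in no child. Let $\mathcal P^*$ arise by merging these blocks into $D$. We pass to subspaces that are free on $\mathcal P^*$ and lower $\Lambda$ by at least $rc$.

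Let $e=\min\{c,d-1\}$. Consider the tuples with arbitrary values $z_1,\dots,z_e\in F^r$ on $B_1,\dots,B_e$, the value $-(z_1+\dots+z_e)$ on $B_d$, and zero on all other blocks. Let $X_0\subseteq X$ be a lift of this space. A nonzero $\xi\in X_0$ has $\xi(B_i)\ne0$ for some $i\le e$. Since $B_i$ is a cluster and $Y$ is free on $\mathcal P$, it interacts with an element of $Y$. Lemma 3.3 provides a complement $X^*$ of $X_0$ and lowers $\Lambda$ by at least $re$. The elements of $X_0$ sum to zero on every block of $\mathcal P^*$, so $X^*$ is still free on $\mathcal P^*$. If $c<d$, then $e=c$ and we continue with $X^*$ and $Y$.

If $c=d$, all the blocks $B_i$ are clusters, and we have to remove $r$ further terms. Consider the tuples with a common value $z\in F^r$ on $B_1,\dots,B_{d-1}$, the value $-(d-1)z$ on $B_d$, and zero elsewhere. Let $Y_0\subseteq Y$ be a lift of this space, and let $\eta\in Y_0$ belong to some $z\ne0$. Because $X^*$ is free on $\mathcal P^*$, it contains an element $\xi$ with $\langle\xi(D),z\rangle\ne0$. Then $\langle\xi(B_i),z\rangle\ne0$ for some $i$. As $\eta(B_i)$ is a nonzero multiple of $z$, the elements $\xi$ and $\eta$ interact. Lemma 3.3 provides a complement $Y^*$ of $Y_0$ and lowers $\Lambda$ by at least $r$. As before, $Y^*$ is free on $\mathcal P^*$.

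Each cluster except the root is a child exactly once. So in the end, $\Lambda$ has dropped by at least $r(m-1)$, and $X$ and $Y$ are free on $\{[n]\}$. Since $[n]$ is a cluster, Lemma 3.3 applies once more, with $X_0$ a lift of $F^r$. This removes another $r$ terms. ∎

## 4 Counting all operations

Theorems 3.1 and 3.4 prove Theorem 2.3 for hierarchies that do not split. For the others, including all those with $m=2n-1$, they fall short by one operation. We close this gap by showing that a shorter program could be made linear, and that the symmetry of $A$ rules out such a linear program.

A *network* is a finite acyclic directed multigraph with nonzero edge labels $\lambda_e$ from a field. Its sources are the inputs $x_1,\dots,x_n$, and it has marked outputs $y_1,\dots,y_n$, which need not be distinct. The *path sum* between two vertices is the sum, over all directed paths from the first to the second, of the products of their labels. The *matrix* of the network has the path sum from $x_j$ to $y_i$ in position $(i,j)$. The following rescaling is related to the normalized linear algorithms in [7].

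**Lemma 4.1.** *Let $(V,E)$ be a network whose matrix $A$ has no zero entries. Then there are nonzero field elements $\varphi_v$ for $v\in V$, with $\varphi_{x_1}=1$, and a tuple $\theta$ of $|E|-|V|+1$ field elements such that the path sum from $x_j$ to $v$ lies in $(\varphi_v/\varphi_{x_j})\,\mathbb Z[\theta]$ for all $j$ and $v$. In particular, $R(A)\subseteq\mathbb Q(\theta)$.*

*Proof.* Every vertex can be reached from an input, and every input reaches $y_1$. So the underlying graph is connected and has a spanning tree. For an edge $e$ from $p$ to $g$, let $\theta_e=\lambda_e\varphi_p/\varphi_g$. Starting at $x_1$, we choose the $\varphi_v$ such that $\theta_e=1$ on the spanning tree. The other $\theta_e$ form the tuple $\theta$. Along a path from $x_j$ to $v$, the product of the labels telescopes to $\varphi_v/\varphi_{x_j}$ times the product of the $\theta_e$. In a cross ratio, the factors $\varphi$ cancel. ∎

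In a reduced program, we call a step *unary* if one of its operands is a constant and *binary* otherwise. Let $u$ and $b$ be the numbers of such steps. The program defines a network over $\mathbb C(x)$ whose vertices are its inputs and steps. Each step receives an edge from each nonconstant operand, labeled by the derivative of the operation with respect to that operand. So the labels are $\pm1$ for an addition, the other factor for a product, and $1/q$ and $-p/q^2$ for a quotient $p/q$. They are nonzero because the program is reduced.

By the chain rule, the path sums from the inputs to a vertex $v$ form the gradient $\nabla v$. If the program computes $Ax$, the matrix of its network is therefore $A$. There are $n+b+u$ vertices and $2b+u$ edges. So if $A$ has no zero entries, Lemma 4.1 yields
$$b-n+1\ge\tau(A).\tag{4.1}$$

Equality in (4.1) is very restrictive. We call a program *linear* if each step has the form $p\pm q$ or $c\cdot p$, where $c$ is a constant and $p$ and $q$ are inputs or earlier results.

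**Lemma 4.2.** *Let $A\in\mathbb C^{n\times n}$ have no zero entries. Suppose that a reduced program computes $Ax$ with $b=n-1+\tau(A)$ binary and $u$ unary steps. Then a reduced linear program computes $Ax$ with $b$ additions and at most $u$ multiplications.*

*Proof.* All vertices have nonzero gradients. We first observe that the operands of a binary step $g=p\circ q$ have linearly independent gradients over $\mathbb C(x)$. Otherwise, $\nabla g$ is a nonzero multiple of $\nabla p$. We could then delete the edge from $q$ and relabel the edge from $p$ without changing any path sum from an input. Lemma 4.1 would give $\tau(A)\le b-n$, a contradiction.

Now apply Lemma 4.1 to the network of the program. The field $\mathbb Q(\theta)$ has $\tau(A)$ generators and contains $R(A)$. So it is algebraic over $R(A)\subseteq\mathbb C$, and all elements of $\theta$ are constants. Each entry $a_{1j}\ne0$ is thus a constant multiple of $\varphi_{y_1}/\varphi_{x_j}$. Since $\varphi_{x_1}=1$, all $\varphi_{x_j}$ are constants as well. Consequently, each gradient $\nabla v$ is $\varphi_v$ times a constant vector. A linear change of coordinates shows that $v$ is a nonconstant rational function of a single linear form.

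Consider a binary step $g=p\circ q$ with labels $\lambda_1$ and $\lambda_2$. We have $p=h_1(\ell_1)$ and $q=h_2(\ell_2)$ for univariate rational functions $h_1,h_2$ and linearly independent linear forms $\ell_1,\ell_2$. With primes now denoting ordinary derivatives,
$$\nabla g=\lambda_1h_1'(\ell_1)\,\nabla\ell_1+\lambda_2h_2'(\ell_2)\,\nabla\ell_2 .$$
This vector has constant direction, so the ratio of its two coefficients is a nonzero constant. For a product or a quotient, the ratio is
$$\pm\frac{(h_1'/h_1)(\ell_1)}{(h_2'/h_2)(\ell_2)} .$$
As $\ell_1$ and $\ell_2$ are independent variables, $h_1'/h_1$ would be a nonzero constant. This is impossible, since the logarithmic derivative of a rational function vanishes at infinity. So the step is an addition, and the ratio is $\pm h_1'(\ell_1)/h_2'(\ell_2)$. Hence $h_1'$ and $h_2'$ are constant, and $p$, $q$, and $g$ are affine.

We now compute the linear parts of all affine vertices in their original order. A binary step takes one addition. For an affine unary step $v$, follow the incoming edges backwards to the first vertex $v_0$ that is an input or a binary step. Then $v_0$ is affine, and the constant vectors $\nabla v$ and $\nabla v_0$ are proportional. So one multiplication by a constant suffices. The other unary steps are omitted. Since the outputs equal their linear parts, the new program computes $Ax$. ∎

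**Lemma 4.3.** *Let $A=A(w)$ be generic. A reduced linear program that computes $Ax$ with at most $m$ multiplications has at least $n+m-2$ additions.*

*Proof.* The entries of $A$ are integer polynomials in the program's constants, and they generate a field of transcendence degree $m$. So there are exactly $m$ constants, and they are algebraically independent. We number them $c_1,\dots,c_m$ in order of use and regard them as indeterminates. The matrix $M(c)$ of the network is then a symmetric matrix of nonconstant polynomials.

Let $b$ be the number of additions. Delete the $m$ edges that belong to multiplications and call the remaining graph $G_0$. It has $n+b+m$ vertices and $2b$ edges. We show that it has at most two connected components. This implies $2b\ge n+b+m-2$, which is the claim.

First, all inputs lie in one component. Suppose not. Let $J$ index the inputs in the component of $x_1$ and let $I=[n]\setminus J\ne\emptyset$. Let $c_k$ be the first constant that occurs in the block $M_{IJ}=M_{JI}^\top$, and let $g=c_kp$ be its step. Then
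$$\frac{\partial M}{\partial c_k}=\rho\,\pi^\top,$$
where $\pi$ consists of the path sums from the inputs to $p$ and $\rho$ of those from $g$ to the outputs. Now set $c_1=\dots=c_{k-1}=0$. Only paths within $G_0$ still contribute to $\pi$, so $\pi$ vanishes on $I$ or on $J$. Hence one of the two off-diagonal blocks of $\partial M/\partial c_k$ vanishes, and by symmetry both do. But these blocks do not involve $c_1,\dots,c_{k-1}$. So $\partial M_{IJ}/\partial c_k$ is identically zero, contrary to the choice of $k$.

Second, every component $Z$ without inputs contains all outputs. Let $t$ be an indeterminate. Define $\tilde c_k=tc_k$ if the corresponding edge enters $Z$ from outside, $\tilde c_k=c_k/t$ if it leaves $Z$, and $\tilde c_k=c_k$ otherwise. The product along a path from an input gains the factor $t$ if the path ends in $Z$ and is unchanged otherwise. So $M(\tilde c)$ arises from $M(c)$ by multiplying the rows $i$ with $y_i\in Z$ by $t$. Both matrices are symmetric and have no zero entries. Therefore $Z$ contains all outputs or none.

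If it contains none, then $M(\tilde c)=M(c)$. Since $Z$ can be reached from an input, the edge of some $c_k$ enters it. Setting $t=1/c_k$ gives $\tilde c_k=1$ and expresses all entries of $M(c)$ by $m-1$ quantities. This contradicts their transcendence degree. So $Z$ contains all outputs, and there is at most one such component. ∎

**Theorem 4.4.** *Every program that computes $A(w)x$ for a generic matrix $A(w)$ has at least $n+2m-2$ steps.*

*Proof.* Let $A=A(w)$ and consider a reduced program with $b$ binary and $u$ unary steps. The entries of $A$ lie in the field generated by its $u$ constants, so $u\ge m$. By (4.1) and Lemma 2.5,
$$b\ge n-1+\tau(A)\ge n+m-3.$$
If $b+u\le n+2m-3$, all these inequalities are equalities. Lemma 4.2 then yields a reduced linear program with $n+m-3$ additions and at most $m$ multiplications. This contradicts Lemma 4.3. ∎

The proof of Theorem 2.3 is now complete. For the largest hierarchies, it reads as follows.

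**Corollary 4.5.** *If $m=2n-1$ and $A(w)$ is generic, the minimal pairs of addition and multiplication counts are exactly $(3n-3,\,2n-1)$ and $(3n-4,\,2n)$. In particular, $5n-4$ operations are necessary and sufficient.*

## 5 Integer matrices

Matrices in computations have rational entries, so they are not generic. We show that the bound on the total number of operations persists for most integer weights. It holds exactly if their range is large enough, and up to a small fraction if their range is polynomial in $n$.

The *degree* of an algebraic set over an algebraically closed field is the sum of the degrees of its irreducible components. We use two facts. The closure of a coordinate projection of an algebraic set $E$ has degree at most $\deg E$, by Heintz [4, Lemma 2]. Moreover, algebraic subsets $E_1,\dots,E_k$ of an affine space satisfy
$$\deg(E_1\cap\dots\cap E_k)\le\deg E_1\cdot\Big(\max_{i\ge2}\deg E_i\Big)^{\dim E_1},\tag{5.1}$$
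by Heintz and Schnorr [5, Proposition 2.3].

**Theorem 5.1.** *Let $\mathcal H$ be a hierarchy on $[n]$ with $m$ clusters, and draw $w$ uniformly from $\{1,\dots,N\}^{\mathcal H}$. Let $L(w)$ be the least number of steps of a program that computes $A(w)x$.*

1. *We have $L(w)=n+2m-2$ with probability at least $1-C_n/N$, where $C_n$ depends only on $n$.*
2. *For every integer $d\ge1$, we have $L(w)\le n+2m-2-2d$ with probability at most $n^{\beta n}/N^d$, where $\beta$ is an absolute constant.*

*Proof.* The *scheme* of a program records its steps and the positions of its outputs, but leaves the constants unspecified. There are $n^{\mathcal O(n)}$ schemes with at most $5n$ steps, so it suffices to bound the probabilities for one scheme.

For Statement 1, fix a scheme with fewer than $n+2m-2$ steps. Write its results formally as quotients of integer polynomials in the constants $c$ and the inputs. Comparing coefficients in $x$ shows that the pairs $(c,w)$ for which it is a program computing $A(w)x$ form a constructible set defined over $\mathbb Q$. By Chevalley's theorem, so does its projection to $w$. This projection contains no generic point, by Theorem 4.4. It therefore lies in the zero set of a nonzero polynomial, which contains a fraction $\mathcal O_n(1/N)$ of the grid. Together with Lemma 2.4, this proves Statement 1.

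For Statement 2, fix the scheme of a reduced program with $b$ binary and $u$ unary steps, where $b+u\le n+2m-2-2d$. Let $\Omega$ be an algebraic closure of $\mathbb C(x)$, in which $x_1,\dots,x_n$ are fixed elements. We define an algebraic set $S$ over $\Omega$. It has a coordinate for each constant, result, edge label, and weight. It also has a coordinate for the reciprocal of each divisor, each label, and each value $f(C)$. Its equations state that

- the reciprocals are correct,
- the results and labels arise from $x$ and the constants as the scheme prescribes,
- the matrix of the network is $A(w)$.

These equations have coefficients in $\mathbb Q(x)$, degree $\mathcal O(n)$, and $\mathcal O(n)$ variables in total. Applying (5.1) with the ambient space as $E_1$ gives $\deg S\le n^{\mathcal O(n)}$. The same bound holds for the closure $W$ of the projection of $S$ to the weights. The set $W$ contains all positive weight vectors for which a reduced program with this scheme computes $A(w)x$.

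At any point of $S$, the weights lie in the field generated over $\mathbb Q(x)$ by the $u$ constants. By Lemmas 4.1 and 2.5, they also lie in a field generated by $(b-n+1)+2$ elements. So their transcendence degree over $\mathbb Q(x)$ is at most
$$\min\{u,\,b-n+3\}\le\Big\lfloor\frac{b+u-n+3}{2}\Big\rfloor\le m-d .$$
Since $S$ is defined over $\mathbb Q(x)$ and $\Omega$ has infinite transcendence degree over this field, $W$ is empty or has dimension at most $m-d$. The grid is an intersection of hypersurfaces of degree $N$. By (5.1), at most $n^{\mathcal O(n)}N^{m-d}$ of its $N^m$ points lie in $W$. ∎

**Corollary 5.2.** *For every $\delta>0$ there is a $\kappa$ with the following property. If $m=2n-1$, $n\ge18/\delta$, and $N\ge n^\kappa$, then $L(w)\ge(5-\delta)n$ with probability at least $1-n^{-n}$.*

*Proof.* Take $\kappa=3(\beta+1)/\delta$ and $d=\lceil\delta n/3\rceil$ in Theorem 5.1. Then $N^d\ge n^{(\beta+1)n}$ and $5n-4-2d\ge(5-\delta)n$. ∎

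Some assumption on the weights is unavoidable, since Algorithm 1 needs no multiplications at all if every weight equals one. Our lower bounds do not cover such small weights, nor the entries below $n$ that are used in the experiments of [6]. We leave open whether the bound of $n+m-2-\varepsilon$ additions holds for all positive weights.
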